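\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{thm}{Theorem}
\newtheorem{propos}[thm]{Proposition}

\def\cX{{\mathcal X}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\one{{\mathbf 1}}
\def\eqd{\stackrel{d}{=}}

\begin{document}

\centerline{\Large Multiclass processes,}
\centerline{\Large sequential updates and one biased column}

\vskip 1truecm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\noindent{\bf Abstract:}
Ferrari and Martin showed that queues in tandem, driven by independent
Bernoulli sequences, produce invariant measures for the multiclass versions of
the totally asymmetric simple exclusion process (TASEP) and of the discrete
Hammersley-Aldous-Diaconis process (HAD) on $\Z$. We give a short proof which
treats both processes at once, for any number of classes. Bias all the
Bernoulli sequences at a single site. Moving the bias one step to the left has
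the same effect on the law of the output as a TASEP move made with a certain
probability $p$. Moving it from $+\infty$ to $-\infty$ proves invariance for the
TASEP with sequential updates. The continuous-time TASEP is the limit $p\to0$ of
this chain and, in a moving frame, the HAD process is the limit $p\to1$. The
proof needs no multi-line process, time reversal, Burke theorem or generator
computation.

\medskip
\paragraph{\bf MSC-class} 60K35 82C22 90B22

\section{Introduction}

Particles of several classes appear when ordered copies of a particle system are
run with the same clocks, as in the basic coupling of Liggett \cite{Lig}. They
are the usual means of locating a shock on the microscopic scale, and for this
purpose one wants to know their joint equilibria. We consider two systems on
$\cX=\{0,1\}^\Z$. In the \emph{totally asymmetric simple exclusion process}
(TASEP), a particle with a hole immediately to its left moves into that hole at
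rate 1. In the discrete \emph{Hammersley-Aldous-Diaconis process} (HAD), every
hole is filled at rate 1 by the last particle before it. The holes of the HAD
process form the system now usually called PushTASEP.

The equilibrium of the two-class TASEP was computed by Derrida, Janowsky,
Lebowitz and Speer \cite{DJLS}, and Angel \cite{Angel} built it from two product
measures. Ferrari and Martin \cite{FM06,FM07} took $n$ independent Bernoulli
sequences of densities $0<\rho^1<\dots<\rho^n<1$ as the arrivals and services of
queues in tandem. The main theorem of \cite{FM06} (Theorems 4 and 9 there) says
that the law of the output is invariant for the $n$-class versions of both
processes on $\Z$. This is the theorem proved here.

In \cite{FM06} the Bernoulli sequences are given a dynamics of their own, the
\emph{multi-line process}. It is built from stationary trajectories and their
\emph{dual points}, and its equilibrium is found by time reversal. One then
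checks that the queues carry it to the coupled process. These steps are taken
once for each of the two systems. The time reversal can also be verified
directly, as is done in \cite{FM07} for the TASEP and by Ayyer and Martin
\cite{AM} for the PushTASEP on a ring; for discrete time see Martin and Schmidt
\cite{MS}. For the TASEP on a ring there are also proofs by matrix products
\cite{EFM,KMO}. Aggarwal, Nicoletti and Petrov \cite{ANP} treat a much larger
family of models, on the ring and on the line, using the Yang-Baxter equation
for fused vertex weights. Martin and Prabhakar \cite{MP} show that the same
measures are fixed points of a priority queue by interchanging two servers.

We write the Bernoulli sequences as the rows of an array, give them no dynamics,
and interchange two \emph{columns}. Suppose that in one column all the odds are
multiplied by $1/(1-p)$. Exchanging this column with its left neighbour acts on
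the law of the output as a TASEP move made with probability $p$. A biased column
far away in either direction is invisible, so a whole right-to-left sweep of
such moves preserves the law of the output. Next, a sweep of TASEP moves which
omits a set $C$ is, up to a shift, a sweep of HAD moves at the points of $C$.
Thus the two processes are the two ends, $p\to0$ and $p\to1$, of one family of
chains with a common invariant measure. The only computation with queues that
the dynamics require concerns one server at two consecutive times.

The ingredients have precedents. The identities of Proposition \ref{two} are
essentially those behind the case check for the TASEP in \cite{FM07}.
Proposition \ref{exch} is a totally asymmetric version, on $\Z$, of the exchange
relations of Cantini, de Gier and Wheeler \cite{CGW}, which Corteel, Mandelshtam
and Williams \cite{CMW} proved for multi-line queues on a ring. Carrying one
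parameter through the system is the scattering matrix argument of integrable
models; see Cantini \cite{Can}, and Defant \cite{Def}, whose stoned TASEP on a
ring is the closest relative of our biased column. Petrov and Saenz \cite{PS}
also realize exchanges of parameters by Markov maps. Exclusion and pushing
dynamics are obtained as limits of discrete-time models in \cite{ANP}. Our
contribution is the elementary route through these ideas, directly on $\Z$.

Section \ref{smeas} recalls the measures. Section \ref{smain} states and proves
the theorem, and Section \ref{sother} treats the opposite order of updates. We
take for granted only that the graphical construction defines the two Markov
processes. The results of \cite{FM06} on dual points and on uniqueness are
neither used nor reproved.

\section{Multiclass invariant measures}\label{smeas}

Throughout, a map on $\cX$ acts on a tuple of configurations component by
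component, and configurations converge if their values at each site are
eventually constant. We write $\one$ for the fully occupied configuration. An
ordered tuple $\eta^1\le\dots\le\eta^n$ is equivalent to the \emph{multiclass
configuration} $R\eta=n+1-\sum_k\eta^k$, in which the value $n+1$ stands for a
hole.

\subsection{The coupled measure $\pi$}

Let $a,\sigma\in\cX$ be the arrival and service times of a queue. The queue
length after time $j$, which may be infinite, and the departures are
\begin{equation}\label{queue}
Z(j)=\sup_{r\le j+1}\sum_{i=r}^j[a(i)-\sigma(i)],
\qquad
D(a,\sigma)(j)=\min\{\sigma(j),\,Z(j-1)+a(j)\}.
\end{equation}
They satisfy
\begin{equation}\label{balance}
Z(j)=Z(j-1)+a(j)-D(a,\sigma)(j).
\end{equation}
The map $D_\sigma=D(\cdot,\sigma)$ is increasing, and $D_\sigma\one=\sigma$.
Starting from the empty tuple for $n=0$, define
\begin{equation}\label{Tdef}
T(\alpha^1,\dots,\alpha^n)
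=D_{\alpha^n}\big(T(\alpha^1,\dots,\alpha^{n-1}),\,\one\big).
\end{equation}
So $T\alpha$ is an ordered $n$-tuple, whose $k$th component is the result of
passing $\alpha^k$ through the servers $\alpha^{k+1},\dots,\alpha^n$. We call
$\alpha^k$ a \emph{row} of $\alpha$ and
$\alpha(x)=(\alpha^1(x),\dots,\alpha^n(x))$ a \emph{column}. Three facts are
immediate from \eqref{queue}:
\begin{itemize}
\item[(a)] $T$ commutes with the shifts of $\Z$;
\item[(b)] $T\alpha(x)$ depends only on the columns $\alpha(y)$ with $y\le x$;
\item[(c)] if $\alpha(x)=(1,\dots,1)$, then $T\alpha(x)=(1,\dots,1)$.
\end{itemize}
Let $\nu$ be the law under which the entries of $\alpha$ are independent and
$\alpha^k(x)=1$ with probability $\rho^k$. Then $\pi$ is the law of $T\alpha$
under $\nu$.

\subsection{The multiclass measure $\mu$}

In \cite{FM06} the multiclass measure is described by priority queues. We check
that this is only another notation for $\pi$. The services of class $r$ in row
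$k$ are defined by $\beta^1_1=\alpha^1$ and
\[
\beta^k_r=D\Big(\beta^{k-1}_r,\ \alpha^k-\sum_{s<r}\beta^k_s\Big)\quad(r<k),
\qquad
\beta^k_k=\alpha^k-D(\alpha^{k-1},\alpha^k).
\]
Put $M\alpha(x)=r$ if $\beta^n_r(x)=1$, and $M\alpha(x)=n+1$ if $\alpha^n(x)=0$.
Then $\mu$ is the law of $M\alpha$ under $\nu$.

Priorities do not affect the total output: if $a,b,a+b\in\cX$, then
\begin{equation}\label{prio}
D(a,\sigma)+D\big(b,\sigma-D(a,\sigma)\big)=D(a+b,\sigma).
\end{equation}
Indeed, let $Z,Z',Z''$ be the lengths of these three queues. If $Z\equiv\infty$,
both sides equal $\sigma$. Otherwise \eqref{balance} and $0\le Z\le Z''$ give
\[
Z(j)+Z'(j)=\sup_{r\le j+1}\Big\{Z(r-1)+\sum_{i=r}^j[a(i)+b(i)-\sigma(i)]\Big\}
=Z''(j),
\]
and \eqref{prio} follows from \eqref{queue}. By \eqref{prio}, the partial sums
$\beta^k_1+\dots+\beta^k_r$, $r\le k$, obey the recursion \eqref{Tdef}. Hence
$M=RT$.

\section{TASEP and discrete HAD}\label{smain}

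\paragraph{\bf Graphical construction}
The TASEP move $A_j$ replaces the pair $(\eta(j),\eta(j+1))$ by $(1,0)$ if it is
$(0,1)$, and otherwise does nothing. The HAD move $H_j$ removes the rightmost
particle in $(-\infty,j]$, if there is one, and then puts a particle at $j$. Let
$F$ stand for either $A$ or $H$.

Take a rate 1 Poisson process of \emph{marks} $(j,s)$ in $\Z\times(0,\infty)$.
To \emph{execute} the mark $(j,s)$ is to apply $F_j$. Starting from $\eta_0$,
execute the marks with $|j|\le m$ and $s\le t$ in order of time, and call the
result $\eta_t^{[m]}$. The TASEP or HAD process is the Markov process
\begin{equation}\label{harris}
\eta_t=\lim_{m\to\infty}\eta^{[m]}_t .
\end{equation}
For the HAD process, $\eta_0$ must not be too sparse on the right
\cite{FM06,Sep}. Positive density is enough, and this holds under $\pi$ by (c).

\medskip
\paragraph{\bf Coupling}
If $\eta_0$ is an ordered $n$-tuple and all components use the same marks, then
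$\eta_t$ is the \emph{coupled process}. It stays ordered because the moves are
increasing maps. The \emph{multiclass process} is $R\eta_t$.

\subsection{Invariance of $\pi$ and $\mu$}

\begin{thm}\label{main}
Let $n\ge1$ and $0<\rho^1<\dots<\rho^n<1$. Then $\pi$ is invariant for the
coupled TASEP and for the coupled HAD process on $\Z$, and $\mu$ is invariant
for the two multiclass processes.
\end{thm}

\paragraph{\bf Plan of proof}
Since $M=RT$, it is enough to treat $\pi$. There are three steps.

1) An exchange of two columns is a random TASEP move (Proposition \ref{exch}).

2) Random sweeps of TASEP or HAD moves preserve $\pi$ (Proposition \ref{sweep}).

3) Many sparse sweeps approximate the process in continuous time (Section
\ref{scont}).

\subsection{Exchanging two columns}

\begin{propos}\label{two}
Fix $j$ and the values of $\sigma$ outside $\{j,j+1\}$. Write $A=A_j$, and write
$D_{uv}$ for $D_\sigma$ when $(\sigma(j),\sigma(j+1))=(u,v)$. Then
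\begin{gather}
AD_{00}=D_{00}A,\qquad AD_{11}=D_{11}A,\qquad AD_{01}=D_{10}A,\label{id1}\\
AD_{10}=D_{10},\qquad D_{01}A=D_{01}.\label{id2}
\end{gather}
\end{propos}

\paragraph{\bf Proof}
Apply all these maps to the same $a\in\cX$. The results agree to the left of
$j$. The number $c=Z(j-1)+a(j)+a(j+1)$ is the same for all the queues involved,
and $Z(j+1)$ is $c$ minus the number of departures at $j$ and $j+1$. So two
results which agree at $j$ and $j+1$ agree everywhere.

With arrivals $Aa$, a customer is available at time $j$ exactly when $c\ge1$.
Hence at $(j,j+1)$ the two sides of the identities \eqref{id1} both read,
respectively,
\[
(0,0),\qquad (1_{c\ge1},1_{c\ge2}),\qquad (1_{c\ge1},0).
\]
As for \eqref{id2}, $D_{10}a$ has a hole at $j+1$, so $A$ fixes it, while
$D_{01}a$ and $D_{01}Aa$ both read $(0,1_{c\ge1})$. \qed

\begin{propos}\label{exch}
Let $p\in(0,1)$ and $q=1-p$. Let $\alpha\in\cX^n$ have independent entries, and
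suppose that in each row the pattern $10$ at $(j,j+1)$ is $q$ times as likely as
the pattern $01$. Let $\hat\alpha$ be $\alpha$ with columns $j$ and $j+1$
exchanged. Independently of $\alpha$, let $K$ be $A_j$ with probability $p$ and
the identity $I$ with probability $q$. Then
\[
KT\alpha\eqd T\hat\alpha .
\]
\end{propos}

\paragraph{\bf Proof}
Let $\sigma=\alpha^n$ and $\hat\sigma=\hat\alpha^n$. We claim that the random
maps $KD_\sigma$ and $D_{\hat\sigma}K$ have the same law. Condition on $\sigma$
outside $\{j,j+1\}$ and on $\sigma(j)+\sigma(j+1)$. If this sum is 0 or 2, the
two maps are equal by \eqref{id1}. If it is 1, write their laws as formal
combinations of maps, omitting the factor $1/(1+q)$. By \eqref{id2} they are
\begin{align*}
(qI+pA)(D_{01}+qD_{10})&=qD_{01}+qD_{10}+p\,AD_{01},\\
(D_{10}+qD_{01})(qI+pA)&=qD_{01}+qD_{10}+p\,D_{10}A,
\end{align*}
and these agree by \eqref{id1}. This proves the claim.

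The claim concerns the maps themselves, so we may apply them to any tuple
independent of $(K,\sigma)$. By \eqref{Tdef}, $K\one=\one$ and induction on $n$
(the case $n=0$ being empty),
\[
KT\alpha
\eqd D_{\hat\sigma}\big(KT(\alpha^1,\dots,\alpha^{n-1}),\one\big)
\eqd D_{\hat\sigma}\big(T(\hat\alpha^1,\dots,\hat\alpha^{n-1}),\one\big)
=T\hat\alpha .
\]
\qed

\subsection{Sequential updates}

For $B\subset\Z$ we define two \emph{sweeps} over $B\cap[-m,m]$. The map
$A^{[m]}_B$ applies the moves $A_j$ at these sites from right to left. The map
$H^{[m]}_B$ applies the moves $H_j$ at these sites from left to right.

\begin{propos}\label{compl}
Let $C\subset\Z$ be unbounded above and below, and let $B=\Z\setminus C$. For
each $x$ and all large $m$, the values $A_B^{[m]}\eta(x+1)$ and
$H_C^{[m]}\eta(x)$ are given by one and the same function of finitely many
coordinates of $\eta$, which does not depend on $m$.
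\end{propos}

\paragraph{\bf Proof}
Let $i<j$ be the consecutive points of $C$ with $i\le x<j$, and take
$m\ge|i|,|j|$. Let $w$ be the word $\eta(i+1)\cdots\eta(j)$. If $w=u\,1\,0^r$
for some word $u$ and some $r\ge0$, put $w'=1\,u\,0^r$. If $w$ has no particle,
put $w'=w$.

The TASEP sweep omits $A_i$ and $A_j$. So it acts on $(i,j]$ by
$A_{j-1},\dots,A_{i+1}$, in this order, and these moves turn $w$ into $w'$.

In the HAD sweep, the interval $[i,j]$ reads $1w$ just after the move $H_i$. The
next move, $H_j$, turns this into $w'1$. Each later move finds a particle at or
to the right of the preceding point of $C$, and so leaves $[i,j)$ alone. Thus
$[i,j)$ ends up reading $w'$. \qed

\medskip
In particular the limits $A_B$ and $H_C$ exist as $m\to\infty$, and
\begin{equation}\label{shift}
H_C\,\eta(x)=A_{\Z\setminus C}\,\eta(x+1).
\end{equation}
Moreover, if a set $B$ and its complement are both unbounded above and below,
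then for $F=A$ and for $F=H$,
\begin{equation}\label{local}
\zeta_m\to\zeta\quad\text{implies}\quad F^{[m]}_B\zeta_m\to F_B\zeta .
\end{equation}

\begin{propos}\label{sweep}
Let $\eta$ have law $\pi$. Independently of $\eta$, let $B$ contain each site
independently with probability $p\in(0,1)$. Then $A_B\eta$ and $H_B\eta$ both
have law $\pi$.
\end{propos}

\paragraph{\bf Proof}
Let $\alpha$ have law $\nu$ and put $q=1-p$. Obtain $\alpha^{(x)}$ from $\alpha$
by resampling column $x$ with independent entries, the odds $\rho^k/(1-\rho^k)$
of each being multiplied by $1/q$. Proposition \ref{exch} applies to
$\alpha^{(j+1)}$ at $(j,j+1)$, and exchanging these two columns gives the law of
$\alpha^{(j)}$. Using this for $j=m,m-1,\dots,-m$, with $K=A_j$ when $j\in B$,
we get
\begin{equation}\label{drag}
A^{[m]}_B\,T\alpha^{(m+1)}\eqd T\alpha^{(-m)} .
\end{equation}
Let $m\to\infty$. By (b) and \eqref{local}, the left side tends almost surely to
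$A_BT\alpha$. On the right, the law of $\alpha^{(-m)}$ has density
$g(\alpha(-m))$ with respect to $\nu$, for a fixed function $g$ on $\{0,1\}^n$.
For every bounded measurable $G$,
\begin{equation}\label{far}
\E\big[G(\alpha)\,g(\alpha(-m))\big]\to\E\,G(\alpha).
\end{equation}
Indeed, there is equality for large $m$ if $G$ depends on finitely many columns,
such functions are dense in $L^1(\nu)$, and $g$ is bounded. So the law of the
right side of \eqref{drag} tends to $\pi$, and $A_B\eta$ has law $\pi$.

The same then holds for $A_{\Z\setminus B}\,\eta$, with $q$ in place of $p$. By
\eqref{shift}, $H_B\eta$ is a shift of this configuration, and $\pi$ is shift
invariant by (a). \qed

\subsection{Continuous time}\label{scont}

Let $\eta_0=T\alpha$, where $\alpha$ has law $\nu$ and is independent of the
marks. By the Markov property it is enough to show that $\eta_t$ has law $\pi$
for $0<t<\rho^1\cdots\rho^n$. Fix such a $t$ and discard the marks later than
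$t$. Let $N(x)$ be the number of marks left at site $x$.

A \emph{schedule} is a finite sequence of distinct marks, in any order. Call $x$
a \emph{wall} for the TASEP if $N(x)=0$. Call $x$ a wall for the HAD process if,
whenever a schedule is executed from $\eta_0$, every move $H_j$ with $j>x$ finds
a particle in $(x,j]$ in each component. In both cases, if $x<x'$ are walls, the
result of a schedule on $(x,x']$ depends only on $\eta_0$ and on the subsequence
of marks at sites of $(x,x']$.

\begin{propos}\label{walls}
For either process, the set of walls is almost surely unbounded above and below.
\end{propos}

\paragraph{\bf Proof}
For the TASEP this is clear. For the HAD process, let $S$ be a two-sided random
walk with increments
\[
S(y)-S(y-1)=\alpha^1(y)\cdots\alpha^n(y)-N(y).
\]
Their mean is $\rho^1\cdots\rho^n-t>0$. So for each $h$ the walk has a last
visit $x$ to $(-\infty,h]$, and $x\to\pm\infty$ as $h\to\pm\infty$. We show that
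such an $x$ is a wall. Since $S(y)\ge S(x)$ for all $y>x$, fact (c) shows that
initially, in each component,
\begin{equation}\label{enough}
\#\{\text{particles in }(x,y]\}\ \ge\ \#\{\text{unexecuted marks in }(x,y]\}
\qquad\text{for all }y>x.
\end{equation}
Executing a mark at a site $j\le x$ changes neither side. Consider a mark at
$j>x$. By \eqref{enough} with $y=j$, the particle which it calls comes from some
$i\in(x,j]$. The left side of \eqref{enough} changes only for $i\le y<j$, where
it drops by one. But before the move, such an interval $(x,y]$ held as many
particles as $(x,j]$ and fewer unexecuted marks, so the inequality was strict.
Hence \eqref{enough} persists, and $x$ is a wall. \qed

\medskip
\paragraph{\bf Proof of Theorem \ref{main}}
Divide $(0,t]$ into $L$ equal slots, and let $B_l$ be the set of sites with a
mark in the $l$th slot. These are independent Bernoulli sets of density
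$1-e^{-t/L}$. By Proposition \ref{sweep},
\[
\zeta_L=F_{B_L}\cdots F_{B_1}\eta_0
\]
has law $\pi$. By \eqref{local}, $\zeta_L$ is the limit as $m\to\infty$ of
$F^{[m]}_{B_L}\cdots F^{[m]}_{B_1}\eta_0$. This last configuration is the result
of a schedule which takes the slots in turn and uses, in each slot, one mark at
each marked site of $[-m,m]$.

Let $x<x'$ be walls. The finitely many marks at sites of $(x,x']$ almost surely
have distinct times, so for large $L$ they lie in distinct slots. For such $L$
and all large $m$, our schedule executes all of them in order of time, as does
the schedule defining $\eta^{[m]}_t$. By \eqref{harris}, $\zeta_L=\eta_t$ on
$(x,x']$. Proposition \ref{walls} now gives $\zeta_L\to\eta_t$ almost surely, so
$\eta_t$ has law $\pi$. \qed

\section{Other dynamics}\label{sother}

The map $A_B$ in Proposition \ref{sweep} is one step of the \emph{sequential
TASEP} with updates from right to left, and $H_B$ is one step of a discrete-time
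HAD process. The measure $\pi$ is also known to be invariant for the sequential
TASEP with updates from left to right \cite{FM06,MS}, and this follows by
sending the biased column the other way.

Let $\tilde A^{[m]}_B$ be the sweep in that order, with $B$ as in Proposition
\ref{sweep}. Its limit $\tilde A_B$ exists because the omitted moves cut $\Z$
into finite blocks. Now multiply the odds in the biased column by $q$ instead of
$1/q$, and define $\alpha^{(x)}$ and $g$ accordingly. Proposition \ref{exch} for
$j=-m,\dots,m$ gives, for every $f$ depending on finitely many sites,
\[
\E\big[f(\tilde A^{[m]}_BT\alpha)\,g(\alpha(-m))\big]=\E f(T\alpha^{(m+1)}).
\]
The left side tends to $\E f(\tilde A_BT\alpha)$ by bounded convergence and
\eqref{far}. By (b), the right side equals $\E f(T\alpha)$ for large $m$. Hence
$\tilde A_B$ preserves $\pi$ as well.

\end{document}
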